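# Locate the Sweet Spot of Micro-batch Clipping: A Tight Error Law and an Exact Pruning Rule

Claude

*Autonomous unpublished manuscript*

## Abstract

Micro-batch clipping improves accuracy only at certain micro-batch sizes, and it can damage small data domains. We explain both effects for large-margin logistic regression, with upper and lower bounds that match up to universal constants at every micro-batch size $b$. Suppose the benign data have margin $\gamma$ and a fraction $\epsilon$ of the examples is arbitrary. For $\epsilon b\le 1/4$, the worst-case error of the best late iterates is

$$\Theta\Big(\min\Big\{1,\ \frac{\log(1/\gamma)}{b}+\frac{\epsilon^2b}{\gamma^2}\Big\}\Big).$$

We also determine how this error rises to a constant for larger $b$. The optimal size is of order $\gamma\sqrt{\log(1/\gamma)}/\epsilon$, whatever the mini-batch size. For continuous data on the sphere we identify the limit of training: it maximizes the expected smallest margin in a micro-batch, which gives an explicit data pruning rule. Finally, clipping at the smallest of $k$ micro-batch norms follows the same dynamics on a slower clock for $e^{o(k)}$ steps, yet on separable data it ultimately converges to the hard-margin classifier.

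## 1 Introduction

*Micro-batch clipping* splits a mini-batch into groups of $b$ examples and clips each group's gradient before averaging. Wang [1] studied the variant in which every group is clipped, and reported gains on speech, vision and language models. On speech, $b=4$ beat the baseline while $b=1$ and $b=512$ did not. On a mixture of language tasks, the largest task improved and most small ones degraded.

Wang interprets the method as adaptive pruning of harmful examples, called *draggers*, and gives a stationarity bound with a bias term. With the other parameters fixed, that term decreases in $b$. The sweet spot is therefore attributed to a conjectured dependence of another constant on $b$, and a rule for choosing $b$ is left open. Establishing a sweet spot also requires lower bounds showing that the other sizes fail.

In this work, we prove matching bounds for linear classification (Table 1). Two effects compete. A small micro-batch usually contains no example from a rare domain, and normalization gives it a full vote even after all its examples are learned. A large micro-batch often contains a dragger, which can capture its vote. The resulting force grows like $b$, whereas the restoring force of the misclassified benign examples grows only like $\sqrt b$ in the worst case.

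**Table 1: Dependence on the micro-batch size.**

| | Quantity | Result | Tight |
|---|---|---|---|
| Wang [1] | gradient norm | bias bound decreasing in $b$ | not shown |
| Li et al. [10] | margin, without momentum | guarantee at full batch, examples at $b=1$ | – |
| Theorem 4.1 | classification error | U-shaped law for every $b$ | up to constants |
| Theorem 4.5 | limit on spherical data | maximizer of $\mathbb E\min_{i\le b}\langle u,Z_i\rangle$ | exact |

## 2 Background

### 2.1 Micro-batch Clipping

The method originates in private training [2]. Its benefits without privacy noise were observed in [1, 3]. More recently, Nobile and Grohs [4] analyzed per-sample clipping and found experimentally that clipping each accumulation step helps language model training. Koloskova et al. [5] give tight bias bounds for clipped SGD in terms of gradient variance.

Averaging before a robust aggregation step is known as bucketing in Byzantine learning [6], where buckets have size of order $1/\epsilon$. Yang et al. [7] choose a batch size in that setting by optimizing an upper bound. In our problem the size $1/\epsilon$ turns out to be too large.

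### 2.2 Implicit Bias & Data Pruning

On separable data, gradient descent converges in direction to the hard-margin classifier [8]. So does small-step SGD, at every batch size [9]. Rescaling stochastic gradients breaks this behavior. Li, Tang and Zou [10] show that stochastic steepest descent without momentum can fail to separate the data, and compute its limit at batch size one on special orthogonal data. Baek, Song and Yun [11] find a related departure for per-sample Adam. We know of no earlier tight error bound for intermediate batch sizes.

Sorscher et al. [12] show that keeping the hardest examples helps when data are abundant. Ordered SGD [13] explicitly selects the hardest examples of each batch and thereby optimizes a rank-weighted objective. Theorem 4.5 shows that normalization produces the same kind of weights with no selection step.

Our proofs build on Novikoff's perceptron argument [14] and on the use of the expected loss derivative as a proxy for the error, as in [15]. The hard instances are in the spirit of Long and Servedio [17]. Purpose-built learners attain error $O(\epsilon/\gamma)$ under malicious noise [16], and we do not improve on them. Our aim is to determine what micro-batch clipping does.

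## 3 Methodology: Normalized and Adaptive Micro-batch Clipping

An example $Z\in\mathbb R^d$ is a feature vector multiplied by its label. Its loss is $\ell(\langle w,Z\rangle)$, and we write $\psi=-\ell'$. Unless stated otherwise, $\ell(x)=\log(1+e^{-x})$, so $\psi(x)=1/(1+e^x)$. A micro-batch $Z_1,\dots,Z_b$ has summed negative gradient

$$G=\sum_{i=1}^b a_iZ_i,\qquad a_i=\psi(\langle w,Z_i\rangle).$$

Let $N(x)=x/\|x\|$ and $N(0)=0$. Starting from $w_0=0$, each iteration draws $k$ independent micro-batches and sets

$$w_{t+1}=w_t+\Delta_t,\qquad \Delta_t=\frac{\eta\rho_t}{k}\sum_{j=1}^kN(G_{t,j}).$$

We consider two clipping bounds.

- **Normalized:** $\rho_t=1$. This is the update analyzed in [1].
- **Adaptive:** $\rho_t=\min\{1,\min_j\|G_{t,j}\|/b\}$. This is Algorithm 1 of [1], up to rescaling $\eta$ and the cap at 1. For the logistic loss, the cap is inactive whenever some micro-batch lies in the unit ball.

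Sections 4.2 and 4.3 treat the normalized bound, and Section 4.4 treats the adaptive one.

## 4 Convergence Analysis

Supporting lemmas are stated where they are needed and proved in the appendices.

### 4.1 Assumptions

**Assumption 4.1 (Margin).** There is a unit vector $u^*$ such that a benign example $Z\sim P$ satisfies $\|Z\|\le1$ and $\langle u^*,Z\rangle\ge\gamma>0$ almost surely.

**Assumption 4.2 (Dragger).** Training examples are i.i.d. from $(1-\epsilon)P+\epsilon Q$, where $0\le\epsilon<1$ and $Q$ is any distribution on $\mathbb R^d$.

Unlike [1], we impose no symmetry, orthogonality or norm condition on gradients. We measure $\operatorname{err}(w)=P(\langle w,Z\rangle\le0)$. A micro-batch is *clean* if it contains no dragger, which has probability $q=(1-\epsilon)^b$. Put $\kappa=2q-1$.

Let $V(w)=\mathbb E\,N(G)$ be the drift, and let $\mathbb E_t$ denote expectation given $w_0,\dots,w_t$. We use two elementary facts. First,

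$$\|N(x)-N(y)\|\le 2\|x-y\|/\|y\|\qquad(y\neq0).\tag{1}$$

Second, for every Lipschitz function $f$,

$$f(w_t)=f(0)+\sum_{s<t}\big(\mathbb E_sf(w_{s+1})-f(w_s)\big)+M_t,\tag{2}$$

where $M_t$ is a martingale with bounded increments. Hence $M_t=o(t)$ almost surely.

### 4.2 Error of Micro-batch Clipped SGD with Dragger Examples

Define $\Lambda(b)=1$ if $\kappa\le0$, and otherwise

$$\Lambda(b)=\min\Big\{1,\ \frac1b\Big(\log\frac1\gamma+\frac{(1-q)^2}{\kappa\gamma^2}\Big)\Big\}.$$

**Theorem 4.1.** *There are universal constants $c,C>0$ such that the following holds for all $\gamma\in(0,1/10]$, $\epsilon\in[0,1)$ and $b\ge1$.*

*(a) Let $\kappa>0$, $0<\eta\le\frac12\sqrt{\kappa/b}$ and $\nu=\gamma\sqrt\kappa/192$. Under Assumptions 4.1 and 4.2, for every $k$,*

$$\frac1T\sum_{t<T}\mathbb P\big(\operatorname{err}(w_t)\le C\Lambda(b)\big)\ge\frac\nu6\qquad\text{whenever }T\ge T_0:=\frac C\eta\Big(\frac{\log(eb)}{\kappa\gamma^3}+\frac b{\sqrt\kappa}\Big).$$

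*The first such iterate occurs in expected time at most $T_0$. Almost surely, such iterates have lower density at least $\nu/3$.*

*(b) There are finitely supported $P,Q$ satisfying the assumptions such that, for every $k$ and every $\eta>0$, almost surely*

$$\operatorname{err}(w_t)\ge c\Lambda(b)\quad\text{for all sufficiently large }t.$$

*Consequently $\sup_{d,P,Q}\mathbb E[\liminf_t\operatorname{err}(w_t)]=\Theta(\Lambda(b))$, for the step sizes in (a) when $\kappa>0$ and for all step sizes when $\kappa\le0$.*

**Proof of (a).** Let $\mathcal L(w)=\mathbb E_P\,\ell(\langle w,Z\rangle)$. At a fixed $w$, put

$$a=\psi(\langle w,Z\rangle),\qquad \sigma=\sqrt{b\,\mathbb E_Pa},\qquad g=b\,\mathbb E_P[aZ]=-b\nabla\mathcal L(w).$$

Since $a\ge1/2$ on errors, $b\operatorname{err}(w)/2\le\sigma^2\le b$.

The main step is a dichotomy. If the benign gradients in a micro-batch mostly cancel, normalization amplifies their common component along $u^*$. If they do not cancel, the step reduces $\mathcal L$. One linear combination captures both cases.

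**Lemma 4.2.** *If $\sigma\ge1$, then $\langle V(w),u^*+\frac\gamma{24}g\rangle\ge8\nu\sigma-(1-q)$.*

We also need to know that a micro-batch containing an error can barely increase $\|w\|$.

**Lemma 4.3.** *If a clean micro-batch has $\langle w,Z_i\rangle\le0$ for some $i$, then $\langle N(G),w\rangle\le\log(eb)/\gamma$.*

Set $R=2\log(eb)/(\gamma\nu)$ and $H(w)=\sqrt{R^2+\|w\|^2}$. Consider the potential

$$\Phi(w)=H(w)-\langle w,u^*\rangle+\frac{\gamma b}{24}\mathcal L(w)\ \ge0.$$

We have $\nabla^2H\preceq I/R$, $\ell''\le\psi$ and $\psi(x+y)\le e^{|y|}\psi(x)$. So for $\|\Delta\|\le\eta\le1/2$,

$$\Phi(w+\Delta)\le\Phi(w)+\langle\nabla\Phi(w),\Delta\rangle+\chi(w)\|\Delta\|^2,\qquad\chi(w)=\frac1{2R}+\frac{\gamma\sigma^2}{24}.\tag{3}$$

Thus $\mathbb E_t\Phi(w_{t+1})-\Phi(w_t)\le\eta D(w_t)$, where $D=\langle\nabla\Phi,V\rangle+\eta\chi$.

Split the micro-batches into clean ones with no error, clean ones with an error, and the rest. Lemma 4.3 and the choice of $R$ give

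$$\langle\nabla H,V\rangle+\frac\eta{2R}\le e^{-b\operatorname{err}(w)}+\nu+(1-q).$$

The step size condition gives $\eta\gamma\sigma^2/24\le4\nu\sigma$. By Lemma 4.2, whenever $\sigma\ge1$,

$$D(w)\le e^{-b\operatorname{err}(w)}+\nu+2(1-q)-4\nu\sigma.\tag{4}$$

Now let

$$p^*=\frac1b\Big(\log\frac1\nu+\frac{8(1-q)^2}{\nu^2}\Big).$$

If $\operatorname{err}(w)>p^*$, then $\sigma\ge1$, $e^{-b\operatorname{err}(w)}\le\nu$ and $2(1-q)\le\nu\sigma$. Hence $D(w)\le2\nu-3\nu\sigma\le-\nu$.

For every $w$ we also have $D(w)\le3-\nu$. This follows from (4) if $\sigma\ge1$. If $\sigma<1$, it follows from $\|g\|\le\sigma^2<1$, which gives $\|\nabla\Phi\|\le2+\gamma/24$, together with $\eta\chi\le5\nu$. Therefore

$$D(w)\le-\nu+3\cdot\mathbf 1\{\operatorname{err}(w)\le p^*\}.\tag{5}$$

Summing over iterations and using $\Phi\ge0$,

$$\frac1T\sum_{t<T}\mathbb P(\operatorname{err}(w_t)\le p^*)\ge\frac\nu3-\frac{\Phi(0)}{3\eta T}.$$

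Since $\Phi(0)\le R+\gamma b$, we have $2\Phi(0)/(\eta\nu)\le T_0$ for a large enough $C$. Optional stopping bounds the expected first hitting time by $\Phi(0)/(\eta\nu)$. The density claim follows from (5) and (2) with $f=\Phi$.

It remains to check that $\min\{1,p^*\}\le C\Lambda(b)$. If $\kappa\ge1/2$, then $\log(1/\nu)=O(\log(1/\gamma))$. Otherwise $1-q>1/4$, and the extra term $\log(1/\kappa)$ is at most $16(1-q)^2/\kappa$. ∎

**Proof of (b).** Take orthonormal vectors $e_1,e_2,\xi_1,\dots,\xi_n$, with $n$ large. The benign distribution has two domains:

$$Z=\begin{cases}-\frac35e_1+\frac45e_2&\text{with probability }1-p\quad\text{(majority)},\\[2pt] 2\gamma e_1\pm\sqrt{1-4\gamma^2}\,\xi_J&\text{with probability }p\quad\text{(minority)}.\end{cases}$$

The sign and the index $J$ are uniform and independent. Assumption 4.1 holds with $u^*=(e_1+e_2)/\sqrt2$. By sign symmetry, $\langle w,e_1\rangle<0$ implies $\operatorname{err}(w)\ge p/2$.

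**Lemma 4.4.** *Let $\phi(x)=\sqrt{x/(1+x)}$. For every $w$, a clean micro-batch satisfies*

$$\mathbb E\langle N(G),e_1\rangle\le\phi(5\gamma^2pb)-\tfrac35(1-p)^b+b^2/n.$$

We give two instances on which $\langle w_t,e_1\rangle\to-\infty$.

*Instance 1: the minority is outvoted.* Take $Q=P$ and $p=1-\gamma^{1/(4b)}$. Then $pb\le\frac14\log(1/\gamma)$. Since $\gamma^{3/2}\log(1/\gamma)\le2/(3e)$,

$$\phi(5\gamma^2pb)^2\le\tfrac54\gamma^2\log(1/\gamma)<\tfrac9{25}\gamma^{1/2}=\big(\tfrac35(1-p)^b\big)^2.$$

For large $n$ there is thus a $\zeta>0$ with $\langle V(w),e_1\rangle\le-\zeta$ for all $w$. By (2), $\langle w_t,e_1\rangle\le-\zeta\eta t+o(t)$. In this instance $p\ge\frac12\min\{1,\log(1/\gamma)/(4b)\}$.

*Instance 2: draggers capture micro-batches.* Suppose $\epsilon>0$. Take $p=1/2$ if $\kappa\le0$, and otherwise

$$p=\min\Big\{\frac12,\frac{(1-q)^2}{10\kappa\gamma^2b}\Big\}.$$

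In both cases $q\,\phi(5\gamma^2pb)<1-q$. For $\kappa\le0$ this holds because $\phi<1$. For $\kappa>0$ it holds because $\phi((1-q)^2/\kappa)=(1-q)/q$.

Let $Q$ be the point mass at $-rv$, where $v=e_1+\theta e_2$, $r\ge4b$ and $0<\theta<1$. A micro-batch with a dragger has $G=-\lambda v+G'$, where $\lambda>0$ and the benign part satisfies $\|G'\|\le b$.

If $\langle w,v\rangle\ge0$, then $\lambda\ge r/2$, and (1) gives $\langle N(G),v\rangle\le-1+4b/r$. On this half-space, Lemma 4.4 yields

$$\langle V(w),v\rangle\le q\,\phi(5\gamma^2pb)-(1-q)+b^2/n+\theta+4b/r.\tag{6}$$

Next we bound the drift along $e_2$ at an arbitrary $w$. Clean micro-batches contribute nonnegatively, and those containing only majority examples contribute $4/5$. A repeated index $J$ occurs with probability at most $b^2/n$.

Consider a micro-batch with a dragger and no repeated index, and let $S$ be the sum of its minority weights $a_i$. If $S\le\lambda$, then $\langle G,e_1\rangle\le-0.8\lambda$. If $S>\lambda$, the component of $G$ in the span of the $\xi_j$ has norm at least $S\sqrt{0.96/b}$. In either case $\|G\|\ge\lambda/(2\sqrt b)$, while $\langle G,e_2\rangle\ge-\theta\lambda$. Hence

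$$\langle V(w),e_2\rangle\ge\tfrac45q(1-p)^b-2\sqrt b\,\theta-b^2/n.\tag{7}$$

Choose $\theta$ small and $n,r$ large, so that the right side of (6) is negative and the right side of (7) is some $\zeta>0$. By (2), $\langle w_t,e_2\rangle\ge\zeta\eta t-o(t)$.

Now apply (2) to $\langle w,v\rangle$, starting just after the last time up to $t$ at which it was nonpositive. The drift terms since then are negative by (6), so

$$\langle w_t,v\rangle\le2\eta+2\max_{s\le t}|M_s|=o(t).$$

Therefore $\langle w_t,e_1\rangle=\langle w_t,v\rangle-\theta\langle w_t,e_2\rangle\le-\theta\zeta\eta t+o(t)$.

The instance with the larger $p$ has $p/2\ge c\Lambda(b)$. If $\epsilon=0$, Instance 1 suffices. ∎

**The sweet spot.** Suppose $0<\epsilon\le\gamma/\sqrt{\log(1/\gamma)}$, and put

$$b^*=\frac{\gamma\sqrt{\log(1/\gamma)}}{\epsilon},\qquad\Lambda^*=\frac{\epsilon\sqrt{\log(1/\gamma)}}{\gamma}.$$

Whenever $\kappa>0$, we have $\epsilon b/2\le1-q\le\epsilon b$. Hence, for every $b$,

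$$\Lambda(b)\ge\tfrac14\min\{1,\ \Lambda^*(b^*/b+b/b^*)\}.$$

The reverse inequality holds up to a constant for $\epsilon b\le1/4$, a range that contains $\lfloor b^*\rfloor$. So the optimal worst-case error is $\Theta(\Lambda^*)$. Missing $b^*$ by a factor $x$ in either direction multiplies it by $\Omega(x)$, until it reaches a constant.

Minimizing the unclipped loss has no comparable guarantee. With benign data $Z\equiv1$ and a dragger at $-r$, where $\epsilon r>1$, the minimizer is negative and has error 1.

*Remark.* Part (a) uses only that a contaminated micro-batch contributes a vector of norm at most 1, so it also covers adversarial dragger gradients. Selecting a good checkpoint requires no clean data, because the error on the training distribution is within $\epsilon=O(\Lambda(b))$ of $\operatorname{err}$.

*Remark.* Part (a) extends to softmax regression with $m$ classes. Write the loss as $\log(1+\sum_je^{-\langle w,Z^j\rangle})$, with one vector $Z^j$ satisfying Assumption 4.1 for each wrong class. Let $a$ be the total probability assigned to the wrong classes. The negative gradient has norm at most $a$ and inner product at least $\gamma a$ with $u^*$. The Hessian is at most $aI$, $\log a$ is 1-Lipschitz, and $a\ge1/2$ on errors. The proof then applies with $\log(ebm)$ in place of $\log(eb)$, which changes only $T_0$.

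### 4.3 Which Examples Does Micro-batch Clipping Prune?

We now turn from the worst case to individual distributions.

**Assumption 4.3 (Spherical data).** The training distribution, draggers included, lies on the unit sphere and gives probability zero to every affine hyperplane.

For i.i.d. training examples, define

$$\Gamma_b(u)=\mathbb E\min_{i\le b}\langle u,Z_i\rangle,\qquad\gamma_b=\max_{\|u\|=1}\Gamma_b(u).$$

The function $\Gamma_b$ is concave and positively homogeneous. If $\gamma_b>0$, its maximizer $u_b$ is unique, since the normalized midpoint of two maximizers would do better. The condition $\gamma_b>0$ does not require separability.

Let $\pi(\delta)=\inf_{z\in\operatorname{supp}P}P(\|Z-z\|\le\delta)$. This is positive for every $\delta>0$, by compactness.

**Theorem 4.5.** *Let Assumption 4.3 hold, together with one of the following.*

*(i) The loss is $\ell(x)=e^{-x}$ and $\gamma_b>0$.*

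*(ii) The loss is logistic, $\epsilon=0$, Assumption 4.1 holds, and $b\ge\log(2/\gamma)/\pi(\gamma/2)$.*

*Let $F$ be the distribution function of $\langle u_b,Z\rangle$. For every $\eta>0$ and every $k$, almost surely*

$$\frac{w_t}{\eta t}\ \longrightarrow\ \gamma_bu_b=\mathbb E\Big[\,b\,\big(1-F(\langle u_b,Z\rangle)\big)^{b-1}Z\Big].\tag{8}$$

**Proof.** At large $\|w\|$, the hardest example of a micro-batch dominates its gradient. This gives the two inequalities of a perceptron argument with the same constant.

**Lemma 4.6.** *As $\|w\|\to\infty$, uniformly in direction,*

$$\langle V(w),u_b\rangle\ge\gamma_b-o(1),\qquad\langle V(w),N(w)\rangle\le\gamma_b+o(1).$$

We first show that $\|w_t\|\to\infty$. Put $Y_t=\langle w_t,u_b\rangle$. Take any $R_0$ so large that $\langle V,u_b\rangle\ge\gamma_b/2$ outside the ball of radius $R_0$.

The event $\langle u_b,Z\rangle\ge\gamma_b$ has positive probability. If it holds for a whole mini-batch, $Y_t$ increases by at least $\eta\gamma_b$. So for any fixed $x$, and from any point of the ball, $Y_t$ exceeds $R_0+x$ after a fixed number of steps with probability bounded below.

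From there, $Y_t$ has bounded increments, and its drift is at least $\eta\gamma_b/2$ while it exceeds $R_0$. For large $x$, Azuma's inequality and a union bound show that it stays above $R_0$ forever with probability at least $1/2$. By the Markov property, the ball is visited only finitely often.

Next we use

$$\|w+\Delta\|\le\|w\|+\langle N(w),\Delta\rangle+\frac{\|\Delta\|^2}{2\|w\|}.\tag{9}$$

Together with (2) and Lemma 4.6, this gives

$$\langle w_t,u_b\rangle\ge\gamma_b\eta t-o(t),\qquad\|w_t\|\le\gamma_b\eta t+o(t).\tag{10}$$

Expanding $\|w_t-\gamma_b\eta t\,u_b\|^2$ proves the convergence.

Finally, the example $Z_{(1)}$ with the smallest margin along $u_b$ is almost surely unique. By dominated convergence, $\nabla\Gamma_b(u_b)=\mathbb EZ_{(1)}$. This gradient is parallel to $u_b$ by optimality, and its inner product with $u_b$ is $\gamma_b$. By exchangeability, $\mathbb EZ_{(1)}$ equals the expectation in (8). ∎

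Equation (8) is a pruning rule. An example at margin quantile $x$ receives weight $b(1-x)^{b-1}$, which has two consequences.

- The easiest $1-x$ fraction of the data has total weight $(1-x)^b$. The method thus keeps roughly the hardest $1/b$ of the data.
- A group of frequency $p$ has total weight at most $bp$, however badly it is fit. This single cap restrains both draggers and small domains.

The direction $u_b$ can differ from the hard-margin direction for every $b$. For example, let $Z=(\cos\vartheta,\sin\vartheta)$, where $\vartheta$ has a strictly increasing density on $[-\pi/4,\pi/4]$. The hard-margin direction is $e_1$. At $e_1$ the weights in (8) are even in $\vartheta$, so the expectation has a positive second coordinate. Hence $u_b\ne e_1$.

### 4.4 Does the Adaptive Clipping Bound Change the Answer?

The analysis in [1] treats the adaptive bound as asymptotically immaterial. Whether it is depends on the horizon. Define the *clock*

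$$\alpha_t=\eta\,\mathbb E_t\rho_t,\qquad A_t=\sum_{s<t}\alpha_s.$$

**Theorem 4.7.** *Use the adaptive bound, and fix $P,Q,\epsilon,b,\eta$.*

*(a) Let $k,T\to\infty$ with $\log T=o(k)$.*

1. *Under the hypotheses of Theorem 4.1(a), $\ \mathbb E\sum_{t<T}\alpha_t\mathbf 1\{\operatorname{err}(w_t)\le C\Lambda(b)\}\ge\frac\nu6\,\mathbb EA_T-O(1)$.*
2. *On the instance of Theorem 4.1(b), $\ \mathbb P(\operatorname{err}(w_T)<c\Lambda(b),\ A_T\ge x_k)\to0$ for every sequence $x_k\to\infty$.*
3. *If $\epsilon=0$ and Assumption 4.1 holds, then $A_T\to\infty$ in probability. If the hypotheses of Theorem 4.5 also hold, then $N(w_T)\to u_b$ in probability.*

*(b) Let $k$ be fixed, let $\epsilon=0$, and let Assumption 4.1 hold. For either loss, $N(w_t)$ converges almost surely to the hard-margin direction.*

**Proof.** We use the Dubins–Savage inequality [18]. It states that a square-integrable martingale with $M_0=0$ and predictable quadratic variation $\langle M\rangle$ satisfies

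$$\mathbb P\big(\exists t:\ M_t\ge x+\delta\langle M\rangle_t\big)\le\frac1{1+x\delta}\qquad(x,\delta>0).\tag{11}$$

Since $\mathbb E_t\|\Delta_t\|^2\le\eta\alpha_t$, the martingales in (2) have $\langle M\rangle_t=O(A_t)$, uniformly in $k$.

We also need a growth bound for the case $\epsilon=0$ under Assumption 4.1. Put $\tau_t=\eta\sum_{s<t}\rho_s$. Then $\gamma\tau_t\le\|w_t\|\le\tau_t$ and $\rho_t\ge\frac\gamma2e^{-\|w_t\|}$. Hence $e^{\tau_{t+1}}\ge e^{\tau_t}+\eta\gamma/2$. For every $k$ this gives

$$\|w_t\|\ge\gamma\log(1+\eta\gamma t/2).\tag{12}$$

*Part (a).* A minimum over many micro-batches is nearly independent of each one.

**Lemma 4.8.** *For $k\ge2$ and $\delta\in(0,1)$,*

$$\|\mathbb E_t\Delta_t-\alpha_tV(w_t)\|\le\delta\alpha_t+2\eta e^{-\delta(k-1)/4}.$$

For fixed $\delta$, the last term sums to $o(1)$ over $T$ steps. By (3) and $\|\nabla\Phi\|\le2+b$,

$$\mathbb E_t\Phi(w_{t+1})-\Phi(w_t)\le\alpha_tD(w_t)+(2+b)\|\mathbb E_t\Delta_t-\alpha_tV(w_t)\|.$$

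Take $\delta=\nu/(4+2b)$, apply (5), and sum. This proves item 1.

Call a process $(X_t)_{t\le T}$ *negligible* if, for every $\delta>0$, the quantity $\max_{t\le T}(|X_t|-\delta A_t)$ is bounded above in probability as $k\to\infty$. Constants are negligible. So are finite sums and running maxima of negligible processes, since $A_t$ is nondecreasing.

The martingales in (2) are negligible by (11). The accumulated error $\sum_{s<t}\|\mathbb E_s\Delta_s-\alpha_sV(w_s)\|$ is negligible by Lemma 4.8. The applications of (2) in Theorem 4.1(b) therefore hold with $A_t$ in place of $\eta t$ and a negligible term in place of $o(t)$. They give $\langle w_T,e_1\rangle\le-\zeta'A_T+X_T$, with $\zeta'>0$ fixed and $X$ negligible. This proves item 2.

For item 3, the martingale $\tau_t-A_t$ is negligible by (11). So (12) forces $A_T\to\infty$ in probability. By (12) again, the $o(1)$ terms of Lemma 4.6 and the conditional expectation of the last term of (9) accumulate to a negligible process. Thus (10) holds with the same substitutions. Dividing its two inequalities gives $\langle N(w_T),u_b\rangle\to1$ in probability.

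*Part (b).* Take $\gamma$ to be the maximal margin of $P$, and $u^*$ its direction. Write $\Delta_t=\sum_ic_iZ_i$ over the $bk$ examples, where $c_i=\eta\rho_ta_i/(k\|G_{t,j}\|)$ for an example in micro-batch $j$. Then

$$0\le c_i\le\frac{\eta a_i}{bk},\qquad\sum_ic_i\ge\eta\rho_t.$$

Put $\beta_t=\mathbb E_t\sum_ic_i\ge\alpha_t$, and fix $\delta>0$. Separating the examples whose margin along $N(w_t)$ exceeds $\gamma+2\delta$ gives

$$\mathbb E_t\langle\Delta_t,u^*\rangle\ge\gamma\beta_t,\qquad\mathbb E_t\langle\Delta_t,N(w_t)\rangle\le(\gamma+2\delta)\beta_t+\eta e^{-(\gamma+2\delta)\|w_t\|}.$$

By maximality of $\gamma$, some support point has margin at most $\gamma$ along $N(w_t)$. So with probability at least $\pi(\delta)^{bk}$, all $bk$ examples have margin at most $\gamma+\delta$. On this event $\rho_t\ge\frac\gamma2e^{-(\gamma+\delta)\|w_t\|}$. By (12), the exponential term in the last display is therefore $o(\beta_t)$.

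Now (2), (9) and (11) give, almost surely,

$$\langle w_t,u^*\rangle\ge(\gamma-\delta)\sum_{s<t}\beta_s-O(1),\qquad\|w_t\|\le(\gamma+4\delta)\sum_{s<t}\beta_s+O(1).$$

Since $\|w_t\|\to\infty$ and $\delta$ is arbitrary, $N(w_t)\to u^*$. ∎

## 5 Conclusion & Discussion

For large-margin logistic regression, micro-batch clipping has a sweet spot at $b\asymp\gamma\sqrt{\log(1/\gamma)}/\epsilon$. Below it, the error comes from small domains being outvoted, which can happen on perfectly separable data. Above it, the error comes from draggers capturing micro-batches. The sweet spot and the multi-domain failure observed in [1] thus have a common explanation in this model.

**Limitations.** The results concern linear predictors on fixed features, and we report no experiments. The upper bound in Theorem 4.1 holds for a positive fraction of the iterates and does not control the last one. The lower bounds use high dimension and long horizons. Theorem 4.5 needs equal norms and, for the logistic loss, a large enough $b$. With the adaptive bound, draggers can slow the clock, which is why Theorem 4.7 is stated in terms of $A_T$.

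**Future Work.** It remains open whether the last iterate obeys the same law, and how the adaptive method passes from $u_b$ to the hard-margin direction. Another question is whether the rule for $b^*$ persists when the features are learned.

## A Proof for Lemma 4.2

Consider a clean micro-batch. Put $S=\sum_ia_i$ and $h=\|g\|\ge\gamma\sigma^2>0$. Since $0<a_i\le1$ and $\sigma\ge1$,

$$\mathbb ES=\sigma^2,\qquad\mathbb ES^2\le\sigma^4+\sigma^2\le2\sigma^4,\qquad\mathbb EG=g,\qquad\mathbb E\|G-g\|^2\le\sigma^2.$$

Also $\langle G,u^*\rangle\ge\gamma S>0$. Two applications of Cauchy–Schwarz give

$$\mathbb E\langle N(G),u^*\rangle\ge\gamma\,\mathbb E\frac S{\|G\|}\ge\frac{\gamma(\mathbb ES)^2}{\mathbb E[S\|G\|]}\ge\frac{\gamma\sigma^2}{\sqrt2\,(h+\sigma)}.$$

By (1),

$$1-\langle N(G),N(g)\rangle=\tfrac12\|N(G)-N(g)\|^2\le2\min\{1,\|G-g\|^2/h^2\}.$$

Hence

$$\mathbb E\langle N(G),g\rangle\ge h-2\min\{h,\sigma^2/h\}\ge h-\frac{4\sigma^2}{h+\sigma}.$$

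A contaminated micro-batch contributes a vector of norm at most 1. Since $q>1/2$,

$$\langle V,u^*\rangle\ge\frac{\gamma\sigma^2}{3(h+\sigma)}-(1-q),\qquad\langle V,g\rangle\ge\kappa h-\frac{4\sigma^2}{h+\sigma}.$$

Combining the two bounds,

$$\Big\langle V,u^*+\frac\gamma{24}g\Big\rangle\ge\gamma\Big(\frac{\sigma^2}{6(h+\sigma)}+\frac{\kappa h}{24}\Big)-(1-q).$$

If $h\ge\sigma/\sqrt\kappa$, the second term in parentheses is at least $\sqrt\kappa\,\sigma/24$. Otherwise $h+\sigma\le2\sigma/\sqrt\kappa$, and the first term is at least $\sqrt\kappa\,\sigma/12$. Since $\gamma\sqrt\kappa/24=8\nu$, the lemma follows. ∎

## B Proof for Lemma 4.3

Put $x_i=\langle w,Z_i\rangle$ and $S=\sum_ia_i$. The misclassified example gives $S\ge1/2$. Since $a_i\le e^{-x_i}$, we have $a_i(x_i-\log b)\le1/(eb)$ for every $i$. Therefore

$$\langle G,w\rangle\le S\log b+1/e\le S\log(eb).$$

Dividing by $\|G\|\ge\gamma S$ proves the claim. ∎

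## C Proof for Lemma 4.4

Let $K$ be the number of minority examples. If $K=0$, then $\langle N(G),e_1\rangle=-3/5$. Two minority examples share an index with probability at most $b^2/n$, and on that event we use the bound 1.

Otherwise, let $S$ be the sum of the minority weights. Then $\langle G,e_1\rangle\le2\gamma S$. The component of $G$ in the span of the $\xi_j$ has squared norm at least $(1-4\gamma^2)S^2/K$. Hence

$$\langle N(G),e_1\rangle\le\phi\Big(\frac{4\gamma^2K}{1-4\gamma^2}\Big)\le\phi(5\gamma^2K).$$

The function $\phi$ is concave with $\phi(0)=0$, and $\mathbb EK=pb$. Jensen's inequality completes the proof. ∎

## D Proof for Lemma 4.6

Let $\omega(x)=\sup_{\|u\|=1}\mathbb P(|\langle u,Z_1-Z_2\rangle|\le x)$. We claim that $\omega(x)\to0$ as $x\to0$. By compactness, it suffices to consider sequences $x_j\to0$ and $u_j\to u$. The corresponding probabilities are at most

$$\mathbb P\big(|\langle u,Z_1-Z_2\rangle|\le x_j+2\|u_j-u\|\big),$$

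which tends to $\mathbb P(\langle u,Z_1-Z_2\rangle=0)=0$ by Assumption 4.3.

Put $u=N(w)$, and let $Z_u$ be the example with the smallest margin along $u$. Call a micro-batch *separated* if its margins along $u$ differ pairwise by more than $\|w\|^{-1/2}$. This fails with probability at most $b^2\omega(\|w\|^{-1/2})=o(1)$.

In a separated micro-batch, every other weight is at most $2e^{-\sqrt{\|w\|}}$ times the weight of $Z_u$. This always holds for the exponential loss. It holds for the logistic loss when all margins are positive, because $\frac12e^{-x}\le\psi(x)\le e^{-x}$ for $x\ge0$. In these cases (1) gives

$$\|N(G)-Z_u\|\le4be^{-\sqrt{\|w\|}}.\tag{13}$$

*Case (i).* Here $V(w)=\mathbb EZ_u+o(1)$. Both claims follow, since $\mathbb E\langle Z_u,u_b\rangle\ge\Gamma_b(u_b)=\gamma_b$ and $\mathbb E\langle Z_u,u\rangle=\Gamma_b(u)\le\gamma_b$.

*Case (ii).* Define $\Gamma_b^+(u)=\mathbb E(\min_i\langle u,Z_i\rangle)_+$. If a unit vector $u$ has nonpositive margin at some support point, the condition on $b$ gives

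$$\Gamma_b(u)\le\Gamma_b^+(u)\le\gamma/2+(1-\pi(\gamma/2))^b<\gamma\le\gamma_b.$$

For every other unit vector, $\Gamma_b^+=\Gamma_b$. So $u_b$ has positive margin on the whole support, and $\Gamma_b^+\le\gamma_b$ on the sphere.

Since $\|G\|\le\sum_ia_i$, positivity gives $\langle N(G),u_b\rangle\ge\min_i\langle u_b,Z_i\rangle$. This proves the first claim.

For the second, micro-batches with an error contribute at most $\log(eb)/(\gamma\|w\|)$ to $\langle V(w),u\rangle$, by Lemma 4.3. Those that are not separated contribute $o(1)$. By (13), the rest contribute at most $\Gamma_b^+(u)+o(1)\le\gamma_b+o(1)$. ∎

## E Proof for Lemma 4.8

Condition on $w_t$. Put $r_j=\min\{1,\|G_j\|/b\}$, $\rho=\min_jr_j$ and $\rho'=\min_{j\ge2}r_j$. The micro-batches are exchangeable, and $\rho'$ is independent of $G_1$. Hence

$$\mathbb E_t\Delta_t-\alpha_tV=\eta\,\mathbb E[\rho\,(N(G_1)-V)]=\eta\,\mathbb E[(\rho-\rho')(N(G_1)-V)].$$

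The norm of this vector is at most $2\eta\,\mathbb E(\rho'-\rho)$. With $U(x)=\mathbb P(r_1\le x)$,

$$\mathbb E\rho=\int_0^1(1-U)^k\,dx,\qquad\mathbb E(\rho'-\rho)=\int_0^1U(1-U)^{k-1}\,dx.$$

Where $U\le\delta/4$, the second integrand is at most $\delta/2$ times the first. Elsewhere it is at most $e^{-\delta(k-1)/4}$. Therefore $\mathbb E(\rho'-\rho)\le\frac\delta2\,\mathbb E\rho+e^{-\delta(k-1)/4}$, which proves the lemma. ∎
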